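# Limits of Concatenation and Time Reversal for Stepsize Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best known stepsize schedules for gradient descent are built by concatenating two shorter schedules at a time. They are conjectured to be minimax optimal, and reversing them exchanges their guarantees for the objective value and the gradient norm. We show that neither optimality nor reversibility is a general principle.

Our tool is a rule that joins four steps at once. For the over-relaxed proximal point method with prescribed parameters, which is gradient descent when the parameters are equal, pairwise concatenation minimizes the worst-case gradient norm for up to three proximal steps. For every larger number of steps it can be strictly beaten. It can also be beaten for the objective value, and the minimax value can change when the parameters are reversed. For gradient descent itself, we construct schedules with the optimal rate $O(n^{-\log_2(1+\sqrt2)})$ and nearly the best known constant whose reversals have exponentially large worst-case error. The optimality conjecture for equal parameters remains open.

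## 1. Introduction

Let $f:\mathbb R^d\to\mathbb R$ be convex and $1$-smooth. Gradient descent with a stepsize schedule (SS) $h\in\mathbb R^n$ is the iteration
$$x_{i+1}=x_i-h_i\nabla f(x_i),\qquad i=1,\dots,n. \tag{1.1}$$
We study it as a member of a larger family. Let $\phi$ be closed, proper and convex. Given *parameters* $\lambda_1,\dots,\lambda_N>0$ and *links* $a_1,\dots,a_{N-1}\ge0$, the over-relaxed proximal point method is
$$y_i=\operatorname{prox}_{\lambda_i\phi}(x_i),\qquad g_i=\frac{x_i-y_i}{\lambda_i},\qquad x_{i+1}=y_i-a_ig_i. \tag{1.2}$$
Applied to a dual problem, (1.2) is the augmented Lagrangian method with penalties $\lambda_i$ and multiplier stepsizes $\lambda_i+a_i$. The convex $1$-smooth functions are exactly the Moreau envelopes with parameter $1$. Hence (1.2) with $\lambda\equiv1$ is (1.1) with $N=n+1$ and $h_i=1+a_i$. In that case $g_i=\nabla f(x_i)$ and $f(x_i)=\phi(y_i)+\frac12\|g_i\|^2$.

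Altschuler and Parrilo [1] showed that (1.1) can converge at the rate $n^{-\varrho}$, where $\varrho=\log_2(1+\sqrt2)$. Wang et al. [12] carried this over to (1.2) with a constant parameter. Zhang and Jiang [14], and independently Grimmer, Shu and Wang [3], found rules that join two SSs by one link. Optimizing these rules by dynamic programming gives the best known SSs, whose asymptotics were studied further by Liu et al. [8]. Following Ma and Chen [9] and Ye and Liu [13], Jeong and Hong [4] proved that the rate $n^{-\varrho}$ is optimal up to a constant factor.

Two features of this theory remain unexplained. The first is that pairwise concatenation appears to be exactly optimal. This is conjectured in [14], and for strongly convex functions in [15]. The second is that the optimized SS for the gradient norm is the reversal of the optimized SS for the objective value. This is an instance of H-duality [6], which also relates the optimized gradient method to its gradient-norm counterpart [5]. H-duality is known not to preserve every worst-case value exactly [10], but it is exact for all concatenated SSs [3, 14].

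We give a concatenation rule that uses a convexity inequality which the pairwise rules leave out. It has three consequences.

1. **Pairwise concatenation is not minimax optimal for (1.2).** For the gradient norm it is optimal for all parameters when $N\le3$, and suboptimal for some parameters when $N\ge4$. For the objective value it can be suboptimal at $N=5$.
2. **Reversal can fail exponentially for gradient descent.** There are rate-optimal SSs, within the primitive and dominant classes of [14], whose reversals have exponentially large worst-case objective value and gradient norm.
3. **Reversal does not preserve minimax values.** For suitable parameters, no choice of links for the reversed parameters matches the performance available for the original ones.

We do not settle the conjecture of [14], because the counterexample in the first item has unequal parameters. The concatenation rules and their dynamic program work for all parameters, so our result shows that a proof of the conjecture must use the equality of the parameters.

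Section 2 extends primitive SSs to unequal parameters, and Section 3 presents the new rule. Section 4 treats optimality, and Section 5 treats reversal. Section 6 compares the guarantees, and Section 7 concludes.

**Notation.** We call the pair $(\lambda,a)$ an SS. Put $h_i=\lambda_i+a_i$ for $i<N$ and $h_N=\lambda_N$. The *weight* of the SS is $W=\sum_{i=1}^Nh_i$. Its *reversal* lists both $\lambda$ and $a$ backwards. We write $\phi_i=\phi(y_i)$, and $x_\star$ denotes a minimizer, with value $\phi_\star$ or $f_\star$. Define
$$\mathcal R=\sup\frac{\|g_N\|}{\|x_1-x_\star\|},\qquad \mathcal F=\sup\frac{\phi_N+\frac{\lambda_N}{2}\|g_N\|^2-\phi_\star}{\frac12\|x_1-x_\star\|^2},\qquad \mathcal G=\sup\frac{\frac12\|g_N\|^2}{f(x_1)-f_\star}.$$
The suprema run over all dimensions, functions and initial points, and $\mathcal G$ is used only when $\lambda\equiv1$. For gradient descent, the numerator of $\mathcal F$ is $f(x_N)-f_\star$. Finally, $\mathcal R^\star(\lambda)=\inf_{a\ge0}\mathcal R(\lambda,a)$.

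## 2. Primitive SSs with Unequal Parameters

### 2.1. Preliminaries

Since $g_i\in\partial\phi(y_i)$, we have
$$D_{ij}\triangleq\phi_j-\phi_i+\langle g_i,y_i-y_j\rangle\ge0 .$$
The iteration (1.2) gives
$$x_1-y_N=\sum_{k=1}^Nh_kg_k,\qquad y_i-y_j=a_ig_i+\sum_{i<k<j}h_kg_k+\lambda_jg_j\quad(i<j). \tag{2.1}$$
As is usual in performance estimation [2, 11], our upper bounds come from nonnegative combinations of the $D_{ij}$. We also use the affine minorant
$$\ell(z)=\frac1W\sum_{i=1}^Nh_i\big(\phi_i+\langle g_i,z-y_i\rangle\big)\le\phi(z).$$

### 2.2. Primitive SSs

**Definition 2.1.** An SS is *primitive* if every trajectory of (1.2) satisfies
$$\|y_N-z\|^2+2W(\phi_N-\ell(z))+W^2\|g_N\|^2\le\|x_1-z\|^2\quad\text{for all }z. \tag{2.2}$$

By (2.1), the difference between the two sides of (2.2) does not depend on $z$. Taking $z=y_N$ gives the equivalent condition
$$\Delta\triangleq\|x_1-y_N\|^2-W^2\|g_N\|^2-2\sum_{i<N}h_iD_{iN}\ge0. \tag{2.3}$$
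For $\lambda\equiv1$ this is the notion of primitive SS in [14]. Indeed, the defining inequality there does not depend on $x_\star$ either, and replacing $x_\star$ by $y_N$ turns it into (2.3).

**Proposition 2.2.** A primitive SS has $\mathcal R=1/W$. If $\lambda\equiv1$, it also has $\mathcal F\le1/W$ and $\mathcal G\le1/W$.

*Proof.* Taking $z=x_\star$ in (2.2) gives
$$2W(\phi_N-\phi_\star)+W^2\|g_N\|^2\le\|x_1-x_\star\|^2.$$
Thus $\mathcal R\le1/W$, and equality holds for $\phi(y)=|y|$ and $x_1=W$. If $\lambda\equiv1$, then $W\ge1$ and the same inequality bounds $\mathcal F$. Taking $z=y_1$ instead gives
$$W^2\|g_N\|^2\le\|g_1\|^2+2W(\phi_1-\phi_\star)\le2W(f(x_1)-f_\star).\qquad\blacksquare$$

The rule `ConPP` of [14] extends to unequal parameters. Define
$$J(A,B)=\tfrac12\Big(A+B+\sqrt{A^2+6AB+B^2}\Big).$$

**Proposition 2.3** (`ConPP`). A single proximal step is primitive. If two primitive SSs of weights $A$ and $B$ are joined by the link $a=AB/J(A,B)$, the result is primitive and has weight $J(A,B)$.

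The proof follows [14] and is given in Appendix B.

## 3. A Four-Step Concatenation Technique

Let $N=4$ and $a_1,a_2,a_3>0$. Put $w_{12}=0$, and define the following numbers in the order shown:
$$\begin{aligned}
m_1&=\frac{\lambda_1^2-a_1^2}{a_1},&
w_{13}&=\frac{m_1(W-h_1)-h_1^2}{a_3+\lambda_4},&
w_{14}&=m_1-w_{13},\\
w_{21}&=\frac{h_2m_1}{a_1},&
w_{31}&=\frac{h_3m_1-a_3w_{13}}{a_1},&
w_{41}&=\frac{\lambda_4w_{14}}{a_1},\\
m_2&=\frac{\lambda_2^2-a_2^2+\lambda_2w_{21}}{a_2},&
w_{23}&=\frac{m_2(h_3+\lambda_4)-h_2(h_2+h_1^2/a_1)}{a_3+\lambda_4},&
w_{24}&=m_2-w_{23},\\
w_{32}&=\frac{h_3m_2-a_3w_{23}-h_2w_{31}}{a_2},&
w_{42}&=\frac{\lambda_4w_{24}-h_2w_{41}}{a_2},\\
w_{34}&=\frac{\lambda_3^2-a_3^2+\lambda_3(w_{31}+w_{32})}{a_3},&
w_{43}&=w_{34}+w_{31}+w_{32}+2h_3-w_{13}-w_{23}.
\end{aligned} \tag{3.1}$$

**Theorem 3.1** (Concatenation of four steps). Suppose that
$$W a_1a_2a_3=\lambda_1\lambda_2\lambda_3\lambda_4 \tag{3.2}$$
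and that all $w_{ij}$ in (3.1) are nonnegative. Then $(\lambda,a)$ is primitive.

The two examples below are used throughout the paper. In both, $w_{ij}$ is the entry in row $i$ and column $j$.

**Example 3.2.** Let $\lambda=(182,178,6,145)$ and $a=(91,89,5)$. Then $W=696$, and both sides of (3.2) equal $28\,184\,520$. The multipliers are exactly
$$w=\begin{pmatrix}\cdot&0&273&0\\801&\cdot&10.68&1858.32\\18&176.4&\cdot&235.48\\0&3027.6&168.2&\cdot\end{pmatrix}.$$
This SS is therefore primitive.

**Example 3.3.** Let $\lambda\equiv1$ and $a=(0.64,\,0.7,\,c)$, where $c=0.38958\ldots$ is the positive root of $0.448\,c\,(5.34+c)=1$. This equation is (3.2). We have $w_{12}=0$ and, to three decimals,
$$w\approx\begin{pmatrix}\cdot&0&0.779&0.143\\2.450&\cdot&0.052&4.178\\1.529&4.655&\cdot&18.048\\0.224&5.425&26.180&\cdot\end{pmatrix}.$$
Hence the gradient descent SS $E=[1.64,\ 1.7,\ 1+c]$ is primitive, with weight $W_E=5.72958\ldots$.

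**Remark 3.4.** The new ingredient is $w_{13}>0$. Consider a scalar trajectory that crosses the minimizer at each of the first two links and then keeps a constant gradient. In both examples it would violate (2.3). No convex function produces it, because its third gradient is smaller than its first although $y_3>y_1$. The inequality $D_{13}\ge0$ excludes this trajectory.

### 3.1. Proof of Theorem 3.1

We show that
$$\Delta=\sum_{i\ne j}w_{ij}D_{ij} \tag{3.3}$$
as an identity in the free variables $g_i,\phi_i$, with positions given by (2.1). Expanding (2.3) yields
$$\Delta=\sum_{i\le3}\Big[2h_i(\phi_i-\phi_4)+(\lambda_i^2-a_i^2)\|g_i\|^2\Big]+(\lambda_4^2-W^2)\|g_4\|^2 .$$
Fix $i\le3$ and $k>i$. The coefficients of $\|g_i\|^2$, $\langle g_i,g_k\rangle$ and $\phi_i$ agree in (3.3) if and only if, respectively,
$$a_i\sum_{j>i}w_{ij}-\lambda_i\sum_{j<i}w_{ij}=\lambda_i^2-a_i^2, \tag{3.4}$$
$$\lambda_kw_{ik}+h_k\sum_{j>k}w_{ij}=a_iw_{ki}+h_i\sum_{j<i}w_{kj}, \tag{3.5}$$
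$$\sum_{j\ne i}w_{ji}-\sum_{j\ne i}w_{ij}=2h_i. \tag{3.6}$$

Equation (3.4) is the definition of $m_1$, $m_2$ and $w_{34}$. Equation (3.5) for $i=1,2$ is the definition of $w_{ki}$. Equation (3.6) for $i=3$ is the definition of $w_{43}$.

For $i=1$, the choice of $w_{13}$ gives
$$a_1(w_{21}+w_{31}+w_{41})=m_1(W-h_1)-(a_3+\lambda_4)w_{13}=h_1^2=a_1(m_1+2h_1),$$
which is (3.6). In particular, $w_{31}+w_{41}=h_1^2/a_1-w_{21}$. For $i=2$, the choice of $w_{23}$ then gives
$$\begin{aligned}a_2(w_{32}+w_{42})&=m_2(h_3+\lambda_4)-(a_3+\lambda_4)w_{23}-h_2(w_{31}+w_{41})\\&=h_2(h_2+w_{21})=a_2(m_2+w_{21}+2h_2),\end{aligned}$$
which is again (3.6).

The coefficients of $\phi_4$ agree as well, because neither side of (3.3) changes when a constant is added to all $\phi_i$. The two sides therefore differ by
$$u\langle g_3,g_4\rangle+v\|g_4\|^2$$
for some scalars $u,v$. We determine these from two scalar substitutions.

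First take $g_i=1$ and $\phi_i=y_i$. Both sides of (3.3) vanish, so $u+v=0$.

Next take $g_1=1$, $g_{i+1}=-a_ig_i/\lambda_{i+1}$ and $\phi_i=0$. All $y_i$ coincide, so every $D_{ij}$ vanishes. By (3.2), $\Delta=\lambda_1^2-W^2g_4^2=0$. Hence $ug_3+vg_4=0$. Since $g_3$ and $g_4$ have opposite signs, $u=v=0$.

This proves (3.3), and (2.3) follows from $w_{ij}\ge0$. $\blacksquare$

## 4. Optimality of SSs from Dynamic Programming

### 4.1. Gradient Norms

Let $W_\circ[i,j]$ be the largest weight that `ConPP` produces from $\lambda_i,\dots,\lambda_j$. Since $J$ is increasing in both arguments,
$$W_\circ[i,i]=\lambda_i,\qquad W_\circ[i,j]=\max_{i\le k<j}J\big(W_\circ[i,k],W_\circ[k+1,j]\big). \tag{4.1}$$
Write $W_\circ(\lambda)=W_\circ[1,N]$. For $\lambda\equiv1$, this is the dynamic program that defines the SSs $h_\circ^{(n)}$ of [14]. By Proposition 2.2, the best value of $\mathcal R$ available from `ConPP` is exactly $1/W_\circ(\lambda)$.

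**Theorem 4.1.** If $N\le3$, then $\mathcal R^\star(\lambda)=1/W_\circ(\lambda)$ for all $\lambda$. For every $N\ge4$, there are parameters with $\mathcal R^\star(\lambda)<1/W_\circ(\lambda)$.

*Proof.* For the parameters of Example 3.2, recursion (4.1) gives $W_\circ(\lambda)<692$; see Table 1. The example itself has $\mathcal R=1/696$.

For $N>4$, append $N-4$ parameters equal to $\varepsilon$. Joining them to the example by `ConPP` gives a primitive SS of weight greater than $696$. Since $J$ is continuous and $J(A,0)=A$, we still have $W_\circ(\lambda)<692$ for small $\varepsilon$.

Now let $N\le3$, and suppose that $\mathcal R(\lambda,a)\le1/U$ with $U>W_\circ(\lambda)$. Lemma A.1 gives $W\ge U$, which is impossible if $N=1$. If $N=2$, the lemma also gives $a_1\le\lambda_1\lambda_2/U$. Then $a_1$ is smaller than the `ConPP` link, so $W<U$, a contradiction.

If $N=3$, Lemma A.1 gives
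$$Ua_2\le(\lambda_1+a_1+\lambda_2)\lambda_3,\qquad Ua_1\le\lambda_1(\lambda_2+a_2+\lambda_3),\qquad Ua_1a_2\le\lambda_1\lambda_2\lambda_3. \tag{4.2}$$
Let $(l_1,l_2)$ be the `ConPP` links obtained by joining steps $1$ and $2$ first. Let $(r_1,r_2)$ be those obtained by joining steps $2$ and $3$ first. With $U$ replaced by its own weight, $l$ satisfies the first and third relations in (4.2) with equality. Likewise, $r$ satisfies the second and third with equality. Both weights are smaller than $U$.

It follows that $a_1\le l_1$ implies $a_2<l_2$, and that $a_2\le r_2$ implies $a_1<r_1$. In the remaining case, $P=a_1a_2<\min\{l_1l_2,r_1r_2\}$ and $l_1<a_1=P/a_2<r_1$. Convexity of $t\mapsto t+P/t$ then gives
$$a_1+a_2<\max\{l_1+l_2,\ r_1+r_2\}.$$
In every case $W<W_\circ(\lambda)<U$, a contradiction. $\blacksquare$

### 4.2. Objective Values

Associate with an SS the number $Z=2W-\lambda_N$. For $\phi(y)=|y|$ and $x_1=Z$, all $g_i$ equal $1$ and $\phi_N+\lambda_N/2=Z/2$. Every SS therefore satisfies
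$$\mathcal F\ge1/Z. \tag{4.3}$$

In our notation, the rule `ConPD` of [14] prepends a primitive SS of weight $A$ with the link $A/t$, where $t>1$ solves $t^2-t=2A/Z$. This replaces $Z$ by
$$M(A,Z)=t^2Z=\tfrac12\Big(4A+Z+\sqrt{Z^2+8AZ}\Big).$$
The largest $Z$ obtained by repeatedly prepending `ConPP` schedules to the last step is $Z_\bullet[1]$, where
$$Z_\bullet[N]=\lambda_N,\qquad Z_\bullet[i]=\max_{i\le k<N}M\big(W_\circ[i,k],Z_\bullet[k+1]\big). \tag{4.4}$$
For $\lambda\equiv1$, this recursion defines the SSs $h_\bullet^{(n)}$ that are conjectured to be optimal in [14].

**Theorem 4.2.** Let $\lambda=(182,178,6,145,696)$. Every SS generated as above by `ConPP` and `ConPD` has $\mathcal F>1/2773$. The links $a=(91,89,5,348)$ give $\mathcal F=1/2784$.

*Proof.* Table 1 gives $Z_\bullet[1]<2773$, so the first claim follows from (4.3).

For the second, assume $x_\star=0$ and $\phi_\star=0$, and put $A=696$. Example 3.2 and (2.2) give
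$$\|x_1\|^2\ge\|y_4\|^2+A^2\|g_4\|^2+2A\phi_4.$$
Since $y_5=y_4-\frac A2g_4-Ag_5$, we have the identity
$$\begin{aligned}\|y_4\|^2+A^2\|g_4\|^2={}&\|y_4-Ag_4-2Ag_5\|^2+2A\langle g_4,y_4\rangle\\&+4A\langle g_5,y_5\rangle+4A\langle g_5,y_5-y_4\rangle+4A^2\|g_5\|^2 .\end{aligned}$$
By convexity, the three inner products are at least $\phi_4$, $\phi_5$ and $\phi_5-\phi_4$. Hence
$$\|x_1\|^2\ge8A\Big(\phi_5+\frac A2\|g_5\|^2\Big),$$
which says that $\mathcal F\le1/(4A)=1/2784$. Equality follows from (4.3). $\blacksquare$

## 5. Reversed SSs

### 5.1. Exponential Failure for Gradient Descent

In this subsection $\lambda\equiv1$. We use the following results of [14, Sections 2–4].

* A dominant SS has $\mathcal F=1/Z$. The rule `ConPD`, applied to a primitive SS and a dominant SS, produces a dominant SS.
* The SS $h_\bullet^{(m)}$ is dominant and has $Z\le2.4(m+1)^\varrho$.
* The SS $h_\circ^{(m)}$ is primitive and has $(\sqrt2-1)(m+2)^\varrho\le W\le(m+1)^\varrho$.
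* All stepsizes of these two SSs exceed $1$.

**Theorem 5.1.** Let $K\ge1$, $m\ge600$ and $n=m+4K$. There exist a dominant SS $h\in\mathbb R^n$ and a primitive SS $h'\in\mathbb R^n$ with
$$\mathcal F(h)\le\mathcal F(h_\bullet^{(m)}),\qquad \max\{\mathcal R(h'),\mathcal F(h'),\mathcal G(h')\}\le(1+\sqrt2)\,m^{-\varrho},$$
such that the reversal of either SS satisfies
$$\min\{\mathcal F,\mathcal G\}\ \ge\ \mathcal R^2\ \ge\ \frac{1.02^K}{4n^{2\varrho}}. \tag{5.1}$$

Take $K=\lfloor\eta n/4\rfloor$ for any fixed $\eta\in(0,1)$. Then $h$ retains the guarantee of the best known SS with at least $(1-\eta)n$ steps, while its reversal is exponentially bad in $n$. For $h'$, reversal destroys an optimal rate in all three metrics. The effect is nonlinear, since the order of the stepsizes does not affect the last iterate on a quadratic.

The proof uses the following instance. Passing an overshoot along a chain of orthogonal directions is an idea from the lower bounds in [9, 13, 4]. Here it is applied to the reversal $\widetilde E=[1+c,\ 1.7,\ 1.64]$ of Example 3.3.

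**Lemma 5.2.** Let $p$ be a gradient descent SS with stepsizes at least $1$ and weight $T$. Let $b_1,\dots,b_K\ge0.98\,W_E$. Then the SS
$$[\,p,\ 1+b_1,\ \widetilde E,\ 1+b_2,\ \widetilde E,\ \dots,\ 1+b_K,\ \widetilde E\,]$$
has $\mathcal R\ge1.01^K/T$.

*Proof.* Put $s=\sqrt{c(2+c)}<0.965$, and define
$$\sigma_0=W_E,\qquad \sigma_k=\frac{b_k}{sW_E}\,\sigma_{k-1}\ge1.01\,\sigma_{k-1}.$$
Let $e_0,\dots,e_K$ be orthonormal. We first specify a trajectory and then a function that produces it.

Start at $Te_0$, and use the gradient $e_0$ at every point of the prefix $p$. The corresponding points $y$ are nonnegative multiples of $e_0$, and the last one is $0$.

In the $k$th copy of $\widetilde E$, use the four gradients
$$g^k_1=-\frac{\sigma_k}{1+c}(se_{k-1}+ce_k),\quad g^k_2=\sigma_kc\,e_k,\quad g^k_3=-0.7\,g^k_2,\quad g^k_4=0.448\,g^k_2=\frac{\sigma_k}{W_E}e_k.$$
With $v_k=e_k-se_{k-1}$, use the four points
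$$y^k_1=\frac{\sigma_kc}{1+c}\,v_k,\qquad y^k_2=y^k_3=y^k_4=0 .$$
Set $g_4^0=e_0$. The relations $y_{i+1}+g_{i+1}=y_i-a_ig_i$ required by (1.2) hold, because
$$y_1^k+g_1^k=-s\sigma_ke_{k-1}=-b_kg_4^{k-1},\quad g_2^k=y_1^k-cg_1^k,\quad g_3^k=-0.7\,g_2^k,\quad g_4^k=-0.64\,g_3^k.$$

Define $\phi(y)=\max\{0,\max_g\langle g,y\rangle\}$, where $g$ ranges over all listed gradients. This function is convex and has minimizer $0$. Every listed gradient belongs to $\partial\phi(0)$. It remains to show that at each nonzero point $y$, the assigned gradient attains the maximum.

For $y$ along $e_0$ this is clear, since every gradient after the prefix has a nonpositive $e_0$-component.

For $y$ along $v_k$, we have
$$\langle g^k_1,v_k\rangle=\sigma_k\frac{s^2-c}{1+c}=\sigma_kc>0.$$
No other gradient gives a larger value:

* The remaining gradients of copy $k$ give at most $\sigma_kc$.
* If $k\ge2$, the gradients of copy $k-1$ have no $e_k$-component, and their $e_{k-1}$-components are at most $\sigma_{k-1}c$ in absolute value. They give at most $s\sigma_{k-1}c<\sigma_kc$.
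* The gradients of copy $k+1$ and of the prefix give nonpositive values.
* All other gradients are orthogonal to $v_k$.

The listed data are therefore the trajectory of gradient descent on the Moreau envelope of $\phi$. The last gradient has norm $\sigma_K/W_E\ge1.01^K$, and the initial point has norm $T$. $\blacksquare$

*Proof of Theorem 5.1.* Obtain $h$ from $h_\bullet^{(m)}$ by prepending $E$ with `ConPD`, $K$ times. Obtain $h'$ from $h_\circ^{(m)}$ by prepending $E$ with `ConPP`, $K$ times. Each operation adds four steps and increases the weight. Since $E$ is primitive, $h$ is dominant and $h'$ is primitive. The upper bounds follow from the facts above and Proposition 2.2.

Each new link of $h$ equals $W_E/t$, where
$$t\le1+\frac{2W_E}{2m+1}\le1.02.$$
Each new link of $h'$ equals $W_EB/J(W_E,B)$ for some $B\ge m$, and
$$J(W_E,B)\le B+2W_E\le1.02\,B.$$
All new links are thus at least $0.98\,W_E$.

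Both reversals consequently have the form in Lemma 5.2, with $T\le2n^\varrho$. This bounds $\mathcal R^2$ as in (5.1). Finally, $1$-smoothness gives $f(x_N)-f_\star\ge\frac12\|g_N\|^2$ and $f(x_1)-f_\star\le\frac12\|x_1-x_\star\|^2$. Hence $\mathcal F\ge\mathcal R^2$ and $\mathcal G\ge\mathcal R^2$. $\blacksquare$

### 5.2. Minimax Values

Since $J$ is symmetric, $W_\circ(\lambda)$ is unchanged when the parameters are reversed. The true minimax value does not have this symmetry.

**Theorem 5.3.** It holds that
$$\mathcal R^\star(182,178,6,145)\le\frac1{696}<\frac1{695}\le\mathcal R^\star(145,6,178,182).$$

The first inequality is Example 3.2. The last is proved in Appendix B.

## 6. Comparisons of the New Guarantees with the Literature

Table 1 evaluates the recursions (4.1) and (4.4) for the parameters used in Section 4.

**Table 1.** Dynamic programming values for $\lambda=(182,178,6,145,696)$, rounded to two decimals.

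| $[i,j]$ | $W_\circ[i,j]$ | $i$ | $Z_\bullet[i]$ |
|---|---|---|---|
| $[1,2]$ | 434.55 | 5 | 696.00 |
| $[2,3]$ | 189.63 | 4 | 1206.28 |
| $[3,4]$ | 156.56 | 3 | 1243.38 |
| $[1,3]$ | 448.57 | 2 | 1981.60 |
| $[2,4]$ | 403.60 | 1 | 2772.76 |
| $[1,4]$ | 691.79 | | |

Table 2 compares these values with the new SSs. The gains are below one percent, so their interest lies in refuting exact optimality. For equal parameters, Example 3.3 does not beat $h_\circ^{(3)}=[\sqrt2,2,\sqrt2]$.

**Table 2.** Reciprocal worst-case values. Larger is better.

| Parameters | Quantity | Pairwise concatenation | New SS |
|---|---|---|---|
| $(182,178,6,145)$ | $1/\mathcal R$ | 691.79 | **696** |
| $(182,178,6,145,696)$ | $1/\mathcal F$ | below 2773 | **2784** |
| $(1,1,1,1)$ | $1/\mathcal R$ | **5.828** | 5.730 |

## 7. Conclusion

A rule that joins four steps at once gives primitive SSs outside the pairwise theory. With unequal proximal parameters, these SSs can beat every pairwise concatenation, and the minimax value can depend on the direction of time. For gradient descent, they give rate-optimal SSs whose reversals are exponentially unstable. The reversal symmetry of the concatenated SSs thus comes from their construction and does not follow from being primitive or dominant. It remains open whether $h_\bullet^{(n)}$ is minimax optimal for every $n$, and whether the minimax values of $\mathcal F$ and $\mathcal G$ coincide for gradient descent.

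## Appendix A. Technical Lemmas

The following scalar instances extend the usual Huber and quadratic examples [2] and the overshoot example of [7].

Let $S=\{k_1<\dots<k_q\}$ index positive links. Removing these links splits the SS into blocks of weights $B_0,\dots,B_q$. Put $\gamma_0=1$ and $\gamma_j=\gamma_{j-1}a_{k_j}/B_j$. Call $S$ *admissible* if every block $j$ containing at least two proximal steps satisfies $\gamma_j\ge\gamma_i$ for all $i\equiv j\pmod 2$.

**Lemma A.1.** If $S$ is admissible and $\mathcal R\le1/U$, then
$$U\prod_{k\in S}a_k\le\prod_{j=0}^qB_j .$$
For $N\le3$, every $S$ is admissible. For $N=4$, every $S$ other than $\{1,2\}$ and $\{2,3\}$ is admissible, and $\{2,3\}$ is admissible if $a_2a_3\le\lambda_3\lambda_4$.

*Proof.* Let $\phi(y)=\max\{0,\max_j(-1)^j\gamma_jy\}$ on $\mathbb R$, and let $x_1=B_0$. Assign the gradient $(-1)^j\gamma_j$ to every step of block $j$.

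By induction, block $j$ starts at $(-1)^j\gamma_jB_j$ and ends with $y=0$. Its earlier points $y$ have sign $(-1)^j$. Admissibility makes each assigned gradient a subgradient at its point, so this is the trajectory of (1.2). Therefore $\mathcal R\ge\gamma_q/B_0$, which is the claimed inequality. The last assertions follow by listing the blocks. $\blacksquare$

The inequality holds trivially if a link indexed by $S$ is zero.

## Appendix B. Deferred Proofs

*Proof of Proposition 2.3.* For a single step, $\Delta=0$.

For the join, the definition of $J$ gives $W=A+a+B=J(A,B)$ and $aW=AB$. These relations imply
$$a<B,\qquad (A-a)(B-a)=2a^2,\qquad B^2\Big(1+\frac{2(A+a)}{B-a}\Big)=W^2. \tag{B.1}$$
Let $(y,g)$ and $(y',g')$ be the last points and gradients of the two blocks, and put $\delta=\phi(y)-\phi(y')$. The second block starts at $y-ag$. Apply its inequality (2.2) at $z=y$ and at $z=y'$, and add the results. Bounding its minorant by $\phi$ and using $\langle g,y-y'\rangle\ge\delta$, we obtain
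$$B^2\|g'\|^2-a^2\|g\|^2\le(B-a)\delta. \tag{B.2}$$

Now add the inequalities (2.2) of both blocks at a general $z$, and expand $\|y-ag-z\|^2$. With $\ell$ denoting the minorant of the joined SS, this gives
$$\|y'-z\|^2+2W(\phi(y')-\ell(z))+2(A+a)\delta+(A^2-a^2)\|g\|^2+B^2\|g'\|^2\le\|x_1-z\|^2 .$$
By (B.1) and (B.2), the last three terms on the left sum to at least $W^2\|g'\|^2$. This is (2.2). $\blacksquare$

*Proof of Theorem 5.3.* Let $\lambda=(145,6,178,182)$, and suppose that some links $a\ge0$ give $\mathcal R\le1/695$. Apply Lemma A.1 with $S=\emptyset,\{1\},\{2\},\{3\},\{1,3\},\{1,2,3\}$. After rounding the constants in the safe direction, we obtain
$$a_1+a_2+a_3\ge184,\qquad a_3\le0.262\,(329+a_1+a_2), \tag{B.3}$$
$$a_1\le0.209\,(366+a_2+a_3),\qquad 695\,a_2\le(151+a_1)(360+a_3), \tag{B.4}$$
$$a_1a_3\le38\,(184+a_2),\qquad a_1a_2a_3\le40554. \tag{B.5}$$

We also claim that
$$a_1a_2\le6\,(216+a_3). \tag{B.6}$$
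Take $\phi(y)=y$ for $y\ge0$ and $\phi(y)=+\infty$ otherwise, with $x_1=145$. Then $x_2=-a_1$ and $x_3=a_1a_2/6$. If (B.6) fails, then $g_3=1$ and $x_4>38$. This gives $g_4/x_1>38/(182\cdot145)>1/695$, a contradiction.

Put $s=\min\{a_1,a_2\}$ and $t=\max\{a_1,a_2\}$. By (B.3), $s+t>77.4$. We repeatedly use the fact that $\alpha,\beta\ge\tau$ implies $\alpha\beta\ge\tau(\alpha+\beta-\tau)$.

Suppose first that $s>11$. Then $st\ge11\max\{66,\,173-a_3\}$, and (B.6) forces $a_3>35$. Consequently,
$$sta_3\ge11\cdot35\cdot138>40554,$$
which contradicts (B.5).

Thus $s\le11$ and $t+a_3\ge173$. By (B.3) and (B.4),
$$t\le0.234\,(360+a_3),\qquad a_3\le0.262\,(340+t).$$
Hence $66<t<120$ and $71<a_3<120$. It follows that $ta_3\ge66\cdot107$, and (B.5) gives $s<5.8$. This improves the bounds to $t>71$ and $t+a_3>178.2$. Therefore
$$ta_3\ge71\cdot107.2>7600. \tag{B.7}$$

If $t=a_1$, then (B.5) gives $ta_3\le38\cdot189.8<7300$. If $t=a_2$, then $a_2a_3<120^2<178\cdot182$, so $S=\{2,3\}$ is admissible. Lemma A.1 then gives
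$$ta_3\le\frac{178\cdot182}{695}\,(151+s)<7400.$$
Both cases contradict (B.7). $\blacksquare$
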